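# An Arrow-Type Theorem for Unit-Consistent Recommender Systems in Latent Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Uhlmann proposed that a recommender system should be unit consistent and should respect consensus ordering. Their method has both properties, but it orders unrated products in the same way for every user. We determine how much personalization the two properties allow in a latent factor model for log-ratings. Suppose that products have $r$ Gaussian attributes, user tastes are uniform on the sphere, and each product has $d$ raters chosen independently of both. We prove that every rule that has the two properties and treats products symmetrically satisfies

$$\text{RMSE}+\text{spoiler effect}\ \ge\ 1-\sqrt{1-(ed)^{-2/(r-1)}}.$$

Here 1 is the error of ignoring tastes, and the spoiler effect measures how far a prediction can move when one more honestly rated product is listed. A rule with negligible spoiler effect therefore needs $e^{\Omega(r)}$ ratings per product to improve on 1 by a constant. If pairs of users share sufficiently many rated products, a polynomial-time rule attains the bound asymptotically, and $O(r)$ ratings per product suffice once consensus ordering is dropped. We also prove a version for rankings that does not assume unit consistency, extend the lower bound to general attribute distributions, and show that the spoiler term is unnecessary when about $(\log d)^{r/2}$ or more products share a set of raters, for superpolynomial but subexponential $d$.

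## 1 INTRODUCTION

A table of ratings does not determine its missing entries, so a **recommender system (RS)** needs a principle for choosing them. The statistical principle is to fit a model with a small number $r$ of latent factors [13]. Under standard assumptions, the number of ratings this requires per product is roughly linear in $r$ [12]. The axiomatic principle is to list the properties that a trustworthy system should have and to enforce them exactly.

Nguyen and Uhlmann [16] follow the second principle. They require **unit consistency (UC)**, meaning that predictions transform correctly when the ratings of a user or of a product are rescaled. They also propose **consensus ordering** as an admissibility criterion for every RS: if two products have the same raters, and all of them prefer the first, then no one else may be recommended the second over it. Their **tensor completion algorithm (TCA)** has both properties. They suggest that such constraints can take the place of statistical methods, and that they can also be imposed on blackbox systems.

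TCA predicts a user factor times a product factor, so its rankings are not personalized. This could be a limitation of one algorithm, or it could be forced by the axioms. We show that it is essentially forced, in a standard random factor model, for rules whose predictions are insensitive to the listing of one additional product.

The first contribution is an exact trade-off for Gaussian product attributes (Theorem 3.6). For every admissible UC rule, linear or not, the prediction error plus the spoiler effect is at least the distance from the user's taste vector to the convex hull of the raters' taste vectors. An efficient rule approaches this distance as the overlap between users grows. For uniformly random tastes this gives a sharp learning curve and an exponential separation in sample size (Corollary 4.2). It also shows that, given enough overlap, TCA is asymptotically optimal in its class until the number of ratings per product is exponential in $r$ (Corollary 4.3).

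The second contribution is to identify what the barrier depends on. It persists if consensus is required only when the raters' margins agree within a fixed factor. If products vary in overall quality, it persists for rankings without UC (Theorem 4.4). For general attribute distributions it is governed by approximation with Lipschitz functions, which also describes the cost of projecting a blackbox onto the admissible set (Theorem 5.1).

The closest axiomatic work is by Pennock, Horvitz and Giles [18]. They derive nearest-neighbor and weighted-average rules from unanimity, invariance and an exact form of Arrow's independence of irrelevant alternatives [2]. We replace independence by an average sensitivity, in the spirit of algorithmic stability [7] and quantitative Arrow theorems [11, 15], and our conclusion concerns sample size.

Several ingredients are borrowed. The link between unanimity and nonnegative weights goes back to Harsanyi [10]. It is well known that a random point in high dimension lies outside the hull of subexponentially many others [3, 4]. Shifts along nearly orthogonal directions appear in monotonicity testing [9], and conflicts between accuracy and Lipschitz constraints appear in adversarial robustness [8, 19]. Our matching algorithm is a variant of synthetic control [1] and of neighborhood interpolation [5]. What we add is the reduction from the axioms to this geometry for arbitrary rules, and the sharp bounds that follow.

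Section 2 gives an example, and Section 3 develops the framework and the exact trade-off. Section 4 derives the consequences for recommender systems, and Section 5 examines the assumptions. Longer calculations are in the appendices.

## 2 RECOMMENDER SYSTEMS AND SPOILERS

Suppose that a thousand people have rated film X and that Carol has not. If tastes vary along many dimensions, it may well be that no rater's taste has correlation above 0.1 in absolute value with hers.

Now imagine a film Y that is one unit closer to Carol's taste than X, but 0.2 units lower in general quality. The same thousand people all prefer X, by margins between 0.1 and 0.3. Carol prefers Y by 0.8. When both films are listed, an admissible system must get her preference wrong, even if it knows her taste perfectly.

This may seem harmless, because Y need not exist. But suppose that listing either film has little effect on the prediction for the other. Then the system must also make an error in one of the two catalogs that contain only one of them. We will choose Y so that those catalogs have the same distribution. The error then occurs on ordinary data, where consensus ordering appears to impose no constraint at all.

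## 3 ADMISSIBLE COMPLETION FRAMEWORK

### 3.1 Definitions

We work with logarithms of ratings, so that changes of unit become shifts. The results therefore apply equally to the shift-consistent setting of [17]. Our notation is as follows.

1. $A$ is a partially known real $m\times n$ matrix, with users as rows and products as columns. The bipartite graph of known entries is connected.
2. $S_j$ is the set of raters of product $j$, and $A_j\in\mathbb R^{S_j}$ lists their ratings.
3. $|\cdot|$ is the Euclidean norm, and $\|Z\|_2=(\mathbb EZ^2)^{1/2}$ for a random variable $Z$.
4. $C$ and $c$ are positive absolute constants, which may change from line to line.

*Definition 3.1 (Rules).* A *rule* measurably assigns a prediction $X_{ij}$ to each missing entry of each such matrix, and commutes with permutations of the products. It is *UC* if adding $x_i+y_j$ to every known entry $(i,j)$ adds $x_i+y_j$ to every prediction. It is *monotone* if raising known ratings of product $j$, with everything else fixed, never lowers $X_{ij}$.

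For $B\ge1$, let $W_B(S)=\{w\in\mathbb R^S:\sum_l w_l=1,\ \sum_l|w_l|\le B\}$. For $D\in\mathbb R^S$, put

$$H_B(D)=\max_{w\in W_B(S)}\langle w,D\rangle=\frac{B+1}{2}\max_lD_l-\frac{B-1}{2}\min_lD_l.$$

*Definition 3.2 (Admissibility).* A rule is *$B$-admissible* if $S_j=S_k$ and $H_B(A_j-A_k)<0$ imply $X_{ij}\le X_{ik}$ for every $i\notin S_j$.

For $B=1$ the hypothesis says that every rater strictly prefers $k$. This is the consensus ordering of [16], except that we permit tied predictions, and we then simply say *admissible*. For $B>1$ the hypothesis also requires the largest margin to be less than $(B+1)/(B-1)$ times the smallest. Thus a 3-admissible rule need only honor a consensus whose margins agree within a factor of two.

*Definition 3.3 (Factor Model).* The true ratings are

$$M_{ij}=x_i+y_j+\langle u_i,v_j\rangle,\qquad u_i,v_j\in\mathbb R^r,\quad r\ge2,$$

and $A$ reveals them on fixed rater sets. Unless stated otherwise, the offsets $x_i,y_j$ are arbitrary constants, the *tastes* satisfy $|u_i|\le1$, and the *attributes* $v_j$ are independent standard Gaussian vectors. We say that tastes are *uniform* if they are independent, uniform on the unit sphere, and independent of the products.

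A *variant* of product $j$ is an additional product with the same raters, the same offset and some attribute vector $v'$. It is rated according to the model. For a missing entry $(i,j)$, define

$$\mathrm{err}=\|X_{ij}-M_{ij}\|_2,\qquad \mathrm{spoil}=\sup_R\|X^R_{ij}-X_{ij}\|_2 .$$

Here $X^R$ is the output after adding the variant $v'=Rv_j$, and $R$ ranges over reflections in hyperplanes through the origin. The reflection may depend measurably on the tastes. Note that $Rv_j$ is itself standard Gaussian.

Finally, let

$$K_j=\Big\{\sum_{l\in S_j}w_lu_l:\ w\in W_B(S_j)\Big\},\qquad h_j(v)=\max_{z\in K_j}\langle z,v\rangle,\qquad \delta=\operatorname{dist}(u_i,K_j).$$

If $P_j$ is the convex hull of the raters' tastes, then

$$K_j=\frac{B+1}{2}P_j-\frac{B-1}{2}P_j.\tag{1}$$

### 3.2 Hull Completion Algorithm

The following rule predicts from a weighted combination of raters that imitates the target user. The empirical $\alpha$-quantile of $N$ numbers means the $\lceil\alpha N\rceil$-th smallest, and $\kappa$ is the interquartile range of the standard normal distribution.

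---

**ALGORITHM 1:** Hull completion algorithm $\mathrm{HCA}_B$

**Input:** $A$ and a missing entry $(i,j)$. Write $S=S_j$.

**Output:** $X_{ij}$.

- **Step 1: Compare users.** For distinct $a,b\in S\cup\{i\}$, collect $A_{ak}-A_{bk}$ over the products $k$ rated by both with $S_k\ne S$. If some collection is empty, return the TCA prediction. Otherwise let $m_{ab}$ be the median and let $s_{ab}=\min(2,\text{interquartile range}/\kappa)$. Set $s_{aa}=0$.
- **Step 2: Choose weights.** Form $\hat G_{ab}=(s_{ia}^2+s_{ib}^2-s_{ab}^2)/2$ for $a,b\in S$. Find a positive semidefinite $\tilde G$ nearest to $\hat G$ in the entrywise maximum norm. Find $w\in W_B(S)$ minimizing $w^{\mathsf T}\tilde Gw$.
- **Step 3: Complete.** Return $\sum_{l\in S}w_l(A_{lj}+m_{il})$.

---

Both programs in Step 2 are convex. We solve them by a fixed deterministic polynomial-time method that returns feasible points with objective error at most $q_0^{-1/2}$, where $q_0$ is the size of the smallest collection in Step 1.

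### 3.3 Unit Consistency and Consensus Ordering

Unit consistency turns the ordinal requirement of admissibility into a numerical one.

**LEMMA 3.4.** *If a rule is UC and $B$-admissible, $S_j=S_k$ and $i\notin S_j$, then*

$$X_{ij}-X_{ik}\le H_B(A_j-A_k).\tag{2}$$

*In the factor model, the quantities $p_j=X_{ij}-x_i-y_j$ therefore satisfy*

$$p_j-p_k\le h_j(v_j-v_k).\tag{3}$$

PROOF. Add a constant $t>H_B(A_j-A_k)$ to column $k$. This lowers $H_B(A_j-A_k)$ by $t$, making it negative. Admissibility and UC give $X_{ij}\le X_{ik}+t$, and (2) follows. Substituting the model into (2) gives (3). □

**PROPOSITION 3.5.** *$\mathrm{HCA}_B$ is a UC, $B$-admissible rule, and $\mathrm{HCA}_1$ is monotone.*

PROOF. All steps are symmetric in the products. A change of units leaves each $s_{ab}$, and hence $w$, unchanged. It adds $x_i+y_j$ to each term $A_{lj}+m_{il}$, which proves UC.

Products with the same raters use the same weights and medians, so $X_{ij}-X_{ik}=\langle w,A_j-A_k\rangle\le H_B(A_j-A_k)$. The weights and medians do not depend on $A_j$, and $w\ge0$ when $B=1$. This proves monotonicity.

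Whether TCA is used depends only on $i$, $S$ and the pattern. In logarithms, TCA is the least-squares fit of a row effect plus a column effect [16, Appendix C]. It is UC, and its value of $X_{ij}-X_{ik}$ is the mean of $A_j-A_k$. It is also monotone. The coefficients of $A_j$ in $X_{ij}$ are the currents entering the sink of the unit electrical flow from $i$ to $j$, and these are nonnegative. □

### 3.4 The Exact Trade-Off

**THEOREM 3.6 (ERROR AND SPOILERS).** *Consider the factor model with Gaussian attributes, any fixed tastes, and a missing entry $(i,j)$ with $|S_j|=d$.*

*(a) Every UC, $B$-admissible rule satisfies $\mathrm{err}+\mathrm{spoil}\ge\delta$.*

*(b) Every UC, monotone rule satisfies $\mathrm{err}\ge\operatorname{dist}(u_i,P_j)$.*

*(c) Suppose that every two users in $S_j\cup\{i\}$ share at least $q\ge C\log(2d)$ rated products whose rater set is not $S_j$. Then $\mathrm{HCA}_B$ has $\mathrm{spoil}=0$ and*

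$$\mathrm{err}\le\delta+CB\Big(\frac{r^2\log(2d)}{q}\Big)^{1/4}.$$

*The same error bound holds if an adversary who knows $M$ adds one product with arbitrary raters and ratings.*

PROOF. For (a), assume $\delta>0$. Let $z$ be the point of $K_j$ nearest to $u_i$, and let $\theta=(u_i-z)/\delta$. Since $K_j$ is convex,

$$h_j(\theta)=\langle z,\theta\rangle=\langle u_i,\theta\rangle-\delta .$$

Put $\xi=\langle\theta,v_j\rangle$, and add the variant $j'$ with attributes $v'=v_j-2\xi\theta$. Let $E$ and $E'$ be the signed errors for user $i$ on $j$ and $j'$ in the enlarged catalog. If $\xi>0$, then (3) gives

$$E-E'\le h_j(2\xi\theta)-\langle u_i,2\xi\theta\rangle=-2\xi\delta .$$

If $\xi<0$, exchange the roles of the two products. In either case $|E|+|E'|\ge2|\xi|\delta$.

The pair $(v_j,v')$ has the same distribution as $(v',v_j)$, and the rule is symmetric in the products. Hence $E$ and $E'$ have the same distribution, and

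$$\|E\|_2\ge\tfrac12\big\||E|+|E'|\big\|_2\ge\delta\|\xi\|_2=\delta .\tag{4}$$

The triangle inequality gives $\|E\|_2\le\mathrm{err}+\mathrm{spoil}$.

For (b), take $B=1$ and replace $v_j$ by $v'$ instead of adding a product. Let $A'_j$ be the new column and $X'_{ij}$ the new prediction. Entrywise, $A_j\le A'_j+H_1(A_j-A'_j)$. Monotonicity and UC therefore give $X_{ij}-X'_{ij}\le H_1(A_j-A'_j)$. The two inputs have the same distribution, so the proof of (4) applies to their errors.

Part (c) is proved in Appendix A. □

The lower bounds hold for every number of users and products. They also hold for rules that are told all the tastes in advance.

## 4 APPLICATION TO RECOMMENDER SYSTEMS

### 4.1 The Learning Curve

We now take uniform tastes and $d\ge3$. Predicting $x_i+y_j$, which ignores tastes, then has error exactly 1. Define

$$\gamma_d=\sqrt{1-(ed)^{-2/(r-1)}}\ \le\ \sqrt{\frac{2\log(ed)}{r-1}},\qquad \omega=\frac{\log(r\log d)}{\log d}.$$

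The following standard facts are proved in Appendix B.

**LEMMA 4.1.** *Let $P$ be the convex hull of $d$ uniform tastes $u_1,\dots,u_d$. All balls below are centered at the origin.*

*(a) For every unit vector $\theta$, $\ \mathbb E\max(0,\max_l\langle u_l,\theta\rangle)\le\gamma_d$.*

*(b) If $d\ge Cr$, then $P$ contains the ball of radius $1/(2\sqrt r)$ with probability at least $1-e^{-cd}$.*

*(c) If $C\omega<1$, then $P$ contains the ball of radius $(1-C\omega)\gamma_d$ with probability at least $1-1/d$.*

By (1) and part (a), every fixed vector $v$ satisfies

$$\mathbb E\,h_j(v)\le B\gamma_d|v|.\tag{5}$$

Also, if $P_j$ contains the ball of radius $\rho$, then $K_j$ contains the ball of radius $B\rho$.

**COROLLARY 4.2 (LEARNING CURVE).** *Assume uniform tastes, Gaussian attributes and $|S_j|=d$.*

*(a) Every UC, $B$-admissible rule satisfies $\mathrm{err}+\mathrm{spoil}\ge1-B\gamma_d$. For $\eta>0$, achieving $\mathrm{err}+\mathrm{spoil}\le1-\eta$ therefore requires*

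$$d\ge\exp\Big(\frac{\eta^2(r-1)}{2B^2}-1\Big).$$

*For UC, monotone rules the same conclusions hold with $B=1$ and no spoiler term.*

*(b) Fix $B$, let $r,d\to\infty$, and suppose that the overlap $q$ of Theorem 3.6(c) satisfies $q/(r^2\log d)\to\infty$. Then $\mathrm{HCA}_B$ has $\mathrm{spoil}=0$ and $\mathrm{err}=(1-B\gamma_d)_++o(1)$.*

*(c) If $B=2\sqrt r$, $d\ge Cr$ and $q\ge C\log(2d)$, then $\mathrm{HCA}_B$ is UC, has $\mathrm{spoil}=0$, and satisfies*

$$\mathrm{err}\le2e^{-cd}+Cr\Big(\frac{\log d}{q}\Big)^{1/4}.$$

PROOF. Apply (4) conditionally on the tastes, then square and average. This gives $\mathrm{err}+\mathrm{spoil}\ge\|\delta\|_2$. We have $\delta\ge1-h_j(u_i)$, and $u_i$ is independent of the raters' tastes, so (5) proves (a).

For (b), always $\delta\le2$. On the event of Lemma 4.1(c),

$$\delta\le\big(1-(1-C\omega)B\gamma_d\big)_+\le(1-B\gamma_d)_++C\omega .$$

If $\log d\ge\sqrt r$, then $\omega\to0$ and this suffices. Otherwise $\gamma_d\to0$, and comparing $u_i$ with the raters' mean taste gives $\mathbb E\delta^2\le1+1/d$. Now apply Theorem 3.6(c).

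For (c), we have $\delta=0$ on the event of Lemma 4.1(b). □

For example, with $r=200$, an admissible UC rule with no spoiler effect needs more than $10^{11}$ ratings per product to reach error $1/2$. Part (c) needs only a constant multiple of $r$.

The corollary also shows how far the criterion must be weakened. With polynomially many ratings per product, a constant improvement requires $B$ to be at least of order $\sqrt{r/\log r}$. A consensus can then be guaranteed only when its margins agree within a factor $1+O(\sqrt{\log r/r})$.

### 4.2 Optimality of TCA

**COROLLARY 4.3.** *Assume uniform tastes and Gaussian attributes. Suppose that every product has $d$ raters and every two users share at least $q$ rated products. Then TCA satisfies*

$$\mathrm{err}+\mathrm{spoil}\le\sqrt{1+1/d}+6\sqrt{d/q}.$$

*If $d\to\infty$, $\log d=o(r)$ and $q/d\to\infty$, no admissible UC rule improves on TCA's value of $\mathrm{err}+\mathrm{spoil}$ by more than $o(1)$.*

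The inequality is proved in Appendix C. The last statement then follows from Corollary 4.2(a).

### 4.3 Rankings Without Unit Consistency

Consensus ordering is ordinal, and the barrier has an ordinal form as well. Suppose that the product offsets are independent $N(0,\tau^2)$ variables with $\tau>0$, representing overall quality. For a user with a unit taste vector, ordering two products by their true quality alone is wrong with probability $\pi^{-1}\arctan(1/\tau)$. We count a tied prediction as wrong.

**THEOREM 4.4 (RANKINGS).** *Assume these offsets, Gaussian attributes and uniform tastes, all independent. Let $j$ and $k$ each have at most $d$ raters, not including $i$. There are additional products $j',k'$, with raters $S_j,S_k$ and parameters distributed as those of $j,k$, such that every $B$-admissible rule satisfies*

$$\Pr[\text{it orders }j,k\text{ wrongly for }i]+\Pr[\text{listing }j',k'\text{ changes that order}]\ \ge\ \frac1\pi\Big(\arctan\frac1\tau-\arctan\frac{B\gamma_{3d}}{\tau}\Big).$$

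PROOF. Condition on the tastes. Let $T_\pm=\max(0,\max_{l\in S_j\cup S_k}\pm\langle u_l,u_i\rangle)$ and

$$\rho=\frac{B+1}2T_++\frac{B-1}2T_-+B(\gamma_{3d}-\gamma_{2d}).$$

Then $\rho$ is positive and strictly exceeds both $h_j(u_i)$ and $h_k(u_i)$. Lemma 4.1(a) gives $\mathbb E\rho\le B\gamma_{3d}$.

The vector $g=(y_j/\tau,v_j,y_k/\tau,v_k)$ is standard Gaussian. Let $\theta$ be the unit vector along $(-\rho/\tau,u_i,\rho/\tau,-u_i)$. Define the parameters of $j',k'$ by $g'=g-2\langle\theta,g\rangle\theta$.

Suppose that $\langle\theta,g\rangle>0$. For some $s>0$, the entries of both $A_j-A_{j'}$ and $A_{k'}-A_k$ have the form $s(\langle u_l,u_i\rangle-\rho)$. Admissibility in the enlarged catalog gives

$$X_{ij}\le X_{ij'},\qquad X_{ik'}\le X_{ik}.\tag{6}$$

The true differences are $\Delta=M_{ij}-M_{ik}=\langle a,g\rangle$ and $\Delta'=M_{ij'}-M_{ik'}=\langle a,g'\rangle$, where $a=(\tau,u_i,-\tau,-u_i)$. Direct calculation gives

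$$\frac{\langle a,\theta\rangle}{|a|}=\frac{\tau(1-\rho)}{\sqrt{(1+\tau^2)(\tau^2+\rho^2)}}=\sin\varphi,\qquad \varphi=\arctan\frac1\tau-\arctan\frac\rho\tau .$$

Assume $\varphi>0$. If $\Delta>0>\Delta'$, then $\langle\theta,g\rangle>0$, and (6) prevents the rule from ordering both pairs correctly. The case $\Delta'>0>\Delta$ is symmetric. The angle between $a$ and its reflection is $2\varphi$, so $\Delta$ and $\Delta'$ have opposite signs with probability $2\varphi/\pi$.

The two pairs are exchangeable. Hence $j,k$ are ordered wrongly in the enlarged catalog with probability at least $\varphi/\pi$, which is trivially true when $\varphi\le0$. On that event, either the original order was wrong or it changed. Averaging over tastes, using the concavity of $\arctan$ on $[0,\infty)$, completes the proof. □

The second probability measures violations of independence of irrelevant alternatives. For fixed $B$ and $\tau$ and subexponential $d$, a rule for which it is negligible ranks asymptotically no better than a single list of products by quality.

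## 5 CONSIDERATIONS ON THE ASSUMPTIONS

### 5.1 General Attributes and Blackbox Systems

For a distribution $\mu$ on $\mathbb R^r$ with finite second moment, define

$$L_\mu(t)^2=\mathbb E_u\ \inf_{g\ t\text{-Lipschitz}}\ \int\big(g(v)-\langle u,v\rangle\big)^2\,d\mu(v),$$

where $u$ is uniform on the sphere. We will use McShane's theorem that a $t$-Lipschitz function on a subset of $\mathbb R^r$ has a $t$-Lipschitz extension to all of $\mathbb R^r$ [14].

Given a UC rule $F$, define its *projection* $\Pi F$ as follows. For each rater set $S$ and each $i\notin S$, replace the vector $(X_{ij})_{j:S_j=S}$ by the nearest vector, in Euclidean norm, that satisfies all the inequalities (2). These define a polyhedron, which is nonempty because it contains the vector of column means. A change of units translates the vector and the polyhedron together. Thus $\Pi F$ is UC and $B$-admissible.

**THEOREM 5.1.** *Assume uniform tastes. Let $|S|=d\ge3$, $i\notin S$ and $t=B\gamma_d$.*

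*(a) Let $S_j=S$, and let $v_j\sim\mu$ be independent of all other parameters. Consider a UC, $B$-admissible rule. Suppose that a measurable function $Z$ of the parameters bounds $|X_{ij}-M_{ij}|$ whenever a variant with attributes in the support of $\mu$ is added. Then $\|Z\|_2\ge L_\mu(t)$.*

*For the remaining parts, let all attributes be fixed. Let $\nu$ be the empirical distribution of the attributes of the products with rater set $S$, and let $\mathrm{err}_S$ be the root mean square error for user $i$ over those products.*

*(b) Every UC, $B$-admissible rule satisfies $\mathrm{err}_S\ge L_\nu(t)$.*

*(c) With $\sigma^2=r^{-1}\int|v|^2d\nu$, every UC rule $F$ satisfies*

$$\mathrm{err}_S(\Pi F)\le L_\nu(t)+\mathrm{err}_S(F)+C\sigma\omega .$$

PROOF. Condition on $u_i$. Write $f(v)=\langle u_i,v\rangle$, and let $h$ be the function $h_j$ for the rater set $S$.

For (a), let $Z(v)$ denote the bound when $v_j=v$. A catalog containing both $v$ and $v'$ can be read with either one as the variant. Hence (3) gives

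$$f(v)-f(v')\le h(v-v')+Z(v)+Z(v').$$

Average over the remaining parameters, and write $\bar Z$ for the average of $Z$. By (5),

$$f(v)-f(v')\le t|v-v'|+\bar Z(v)+\bar Z(v').$$

We may assume $\|Z\|_2<\infty$. Set $g(v)=\inf_{v'}[f(v')+\bar Z(v')+t|v-v'|]$, with $v'$ ranging over the support of $\mu$. Then $|g-f|\le\bar Z$ on the support, and $g$ is $t$-Lipschitz. Jensen's inequality finishes the proof.

For (b), assume the error is finite and put $\bar p_j=\mathbb E[p_j\mid u_i]$. By (3) and (5), $|\bar p_j-\bar p_k|\le t|v_j-v_k|$. Extend $v_j\mapsto\bar p_j$ to a $t$-Lipschitz function and apply Jensen's inequality.

For (c), projection onto a convex set is nonexpansive. It therefore suffices to bound the root mean square distance from the true ratings to the polyhedron by $L_\nu(t)+C\sigma\omega$.

On the event of Lemma 4.1(c), we have $h(v)\ge(1-C\omega)t|v|$ for all $v$. The vector with entries $x_i+y_j+(1-C\omega)g(v_j)$ is then feasible for every $t$-Lipschitz $g$. Its distance from the truth is at most $\|g-f\|_{L^2(\nu)}+C\omega\|f\|_{L^2(\nu)}$, and $\mathbb E\|f\|^2_{L^2(\nu)}=\sigma^2$.

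Off that event, use the feasible vector with entries $x_i+y_j+\langle u_l,v_j\rangle$ for one fixed rater $l$. Since $\mathbb E\langle u,v\rangle^4\le3|v|^4/r^2$, Cauchy–Schwarz bounds this contribution by $C\sigma d^{-1/4}\le C\sigma\omega$. If $C\omega\ge1$, use the second vector throughout. □

Thus projection of an accurate blackbox is nearly optimal when $d$ is superpolynomial in $r$, and its cost is $L_\nu(t)$. Appendix D evaluates this quantity in three cases.

**PROPOSITION 5.2.**

*(a) Suppose that $\mu$ has identity covariance and that every 1-Lipschitz function has variance at most $V$ under $\mu$. Then $L_\mu(t)\ge1-t\sqrt V$.*

*(b) If $\mu$ is uniform on $\{-1,1\}^r$, then $1-3tr^{1/4}\le L_\mu(t)\le4/(tr^{1/4})$.*

*(c) Let $\nu$ be the empirical distribution of $N$ independent standard Gaussian vectors. Let $r\to\infty$, $t\to0$ and $t\sqrt r\to\infty$, and put $\lambda=N^{1/r}/(t\sqrt r)$. In probability, $L_\nu(t)\to1$ if $\lambda\to\infty$, and $L_\nu(t)\to0$ if $\lambda\to0$.*

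For fixed $B$, part (a) gives an exponential barrier in Theorem 5.1(a) whenever $V$ is bounded. For binary attributes, part (b) places the transition of $L_\mu(B\gamma_d)$ at $\log d$ of order $\sqrt r$.

### 5.2 When the Spoiler Term Is Needed

Take $B=1$, and let $d$ be superpolynomial but subexponential in $r$. Then $\omega\to0$ and $\gamma_d\sqrt r\sim\sqrt{2\log d}$. Suppose that $N$ Gaussian products share a rater set. Theorem 5.1 and Proposition 5.2(c) give two regimes.

- If $N^{1/r}/\sqrt{\log d}\to\infty$, the two axioms of [16] alone force error at least $1-o(1)$ on those products.
- If $N^{1/r}/\sqrt{\log d}\to0$, projection adds only $o(1)$ to the error of a blackbox.

The spoiler term therefore cannot be removed from Corollary 4.2. For catalogs of realistic size an accurate blackbox can be made admissible, but the corollary shows that the result must be highly sensitive to one additional product.

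### 5.3 Tolerances and Tensors

Reference [16] also suggests allowing a tolerance in consensus ordering. If Definition 3.2 concludes only $X_{ij}\le X_{ik}+\epsilon$, then (2) gains an additive $\epsilon$. The bound of Theorem 3.6(a) becomes $\delta-\epsilon/2$, so a small tolerance changes little.

The lower bounds use only changes of unit for products. Theorem 3.6(a) therefore applies to a tensor unfolded along its product dimension, with one taste vector for each combination of the other indices. Transposing the model gives the corresponding statements for consensus about users.

## 6 DISCUSSION AND FUTURE WORK

The results support one claim of [16] and limit another. In the random factor model, with enough overlap and subexponentially many ratings per product, its simple algorithm is asymptotically as good as any admissible UC rule with negligible spoiler effect. The reason, however, is that no such rule can personalize appreciably. Admissibility asks a system to interpolate among a product's raters, while a typical user in high dimension can be reached only by extrapolation.

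Two restrictions deserve further study. First, our rater sets do not depend on product attributes. When users choose what to rate, the rater set itself carries information, and an admissible rule may exploit it. Second, the matching algorithm needs pairs of users to share many rated products. The lower bounds hold for all patterns, but we have not shown that they are attained on very sparse ones.

## APPENDICES

## A ACCURACY OF HULL COMPLETION

PROOF OF THEOREM 3.6(c). Step 1 ignores variants of $j$, so $\mathrm{spoil}=0$.

For users $a,b$, the genuine observations in Step 1 have the form $x_a-x_b+|u_a-u_b|g_k$, with $q'\ge q$ independent standard normal variables $g_k$. After the addition of at most one arbitrary observation, the empirical $\alpha$-quantile lies between genuine order statistics whose ranks are within 2 of $\alpha q'$.

For $\alpha\in\{1/4,1/2,3/4\}$, such an order statistic of the $g_k$ deviates from the normal $\alpha$-quantile by more than $s$ with probability at most $Ce^{-cq's^2}$. For $s\le5$ this follows from Hoeffding's inequality. For $s>5$, at least $q'/5$ of the $|g_k|$ must exceed $s-1$, which has probability at most $2^{q'}e^{-q'(s-1)^2/10}$.

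Let $Y$ be $q^{-1/2}$ plus the largest of these deviations over all pairs. A union bound gives $\|Y\|_2\le C\sqrt{\log(2d)/q}$. Moreover, $Y$ is independent of $v_j$. Whatever product is added,

$$|m_{ab}-(x_a-x_b)|\le CY,\qquad \big|s_{ab}^2-|u_a-u_b|^2\big|\le CY .$$

The matrix $G_{ab}=\langle u_a-u_i,u_b-u_i\rangle$ is positive semidefinite and is entrywise within $CY$ of $\hat G$. It is therefore within $CY$ of $\tilde G$. Put $\hat z=\sum_lw_lu_l$. All feasible weights have $\ell_1$ norm at most $B$, so

$$|\hat z-u_i|^2=w^{\mathsf T}Gw\le\delta^2+CB^2Y .$$

Let $z$ be the point of $K_j$ nearest to $u_i$. Convexity gives $|\hat z-z|^2\le|\hat z-u_i|^2-\delta^2\le CB^2Y$. Finally,

$$X_{ij}-M_{ij}=\langle z-u_i,v_j\rangle+\langle\hat z-z,v_j\rangle+\sum_lw_l(m_{il}-x_i+x_l).$$

The first term has root mean square $\delta$. The other two are bounded in absolute value by $CB(\sqrt Y\,|v_j|+Y)$, whose root mean square is at most $CB(r^2\log(2d)/q)^{1/4}$. □

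## B RANDOM CONVEX HULLS

PROOF OF LEMMA 4.1. For $s\ge0$, put $\Gamma(s)=\sqrt{1-e^{-2s/(r-1)}}$. This function is increasing and concave, with $\Gamma(0)=0$ and $\gamma_d=\Gamma(\log(ed))$. For a uniform unit vector $u$,

$$\frac{e^{-s}}{2r}\le\Pr[\langle u,\theta\rangle\ge\Gamma(s)]\le e^{-s}.\tag{7}$$

Indeed, the base of this spherical cap has radius $e^{-s/(r-1)}$. The convex hull of the cap lies in a ball of that radius, so monotonicity of surface area gives the upper bound. The cap has at least the area of its base. This gives the lower bound, because the volume of the unit $r$-ball is at most twice that of the unit $(r-1)$-ball.

For (a), write the maximum as $\Gamma(Z)$. By (7), $\Pr[Z>s]\le de^{-s}$, so $\mathbb EZ\le\log(ed)$. Now apply Jensen's inequality.

For the other parts we use the $\varepsilon$-net theorem for halfspaces in $\mathbb R^r$ [6]. If

$$d\ge C\varepsilon^{-1}\big(r\log(2/\varepsilon)+\log(2/\zeta)\big),$$

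then with probability at least $1-\zeta$, a sample of $d$ independent points meets every halfspace of probability at least $\varepsilon$. If the sample meets the halfspace $\{\langle\cdot,\theta\rangle\ge\rho\}$ for every unit $\theta$, then $P$ contains the ball of radius $\rho$.

For (b), the Paley–Zygmund inequality shows that these halfspaces have probability at least $3/32$ when $\rho=1/(2\sqrt r)$. Take $\zeta=e^{-cd}$.

For (c), take $\zeta=1/d$ and $\varepsilon=Cr\log d/d$. By (7) we may take $\rho=\Gamma(s)$ with

$$s=\log\frac1{2r\varepsilon}\ge(1-C\omega)\log(ed).$$

Concavity gives $\rho\ge(1-C\omega)\gamma_d$. □

## C ACCURACY OF TCA

PROOF OF COROLLARY 4.3. Condition on the tastes, and let $U$ be the matrix with rows $u_l$. Let $Q_k$ be the orthogonal projection of $\mathbb R^m$ onto the vectors that are supported on $S_k$ and sum to zero. Put $\Lambda=\sum_kQ_k$. Since

$$Q_k=\frac1d\sum_{\{a,b\}\subseteq S_k}(e_a-e_b)(e_a-e_b)^{\mathsf T},$$

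the eigenvalues of $\Lambda$ on $\mathbf 1^\perp$ are at least $qm/d$.

Eliminate the column effects from the normal equations. Up to a constant vector, the fitted row effects satisfy $\hat x-x=\Lambda^+\sum_kQ_kUv_k$. The summands are independent, apart from one pair if a variant is present. Since $UU^{\mathsf T}\preceq mI$, in both cases

$$\operatorname{Cov}(\hat x-x)\preceq2m\Lambda^+\preceq(2d/q)I .$$

The prediction is $\hat x_i+d^{-1}\sum_{l\in S_j}(A_{lj}-\hat x_l)$. With or without the variant, it is therefore within $2\sqrt{d/q}$ in root mean square of $x_i+y_j+\langle\bar u,v_j\rangle$, where $\bar u$ is the raters' mean taste. Hence $\mathrm{spoil}\le4\sqrt{d/q}$. Since $\mathbb E|\bar u-u_i|^2=1+1/d$, we also have $\mathrm{err}\le\sqrt{1+1/d}+2\sqrt{d/q}$. □

## D APPROXIMATION BY LIPSCHITZ FUNCTIONS

PROOF OF PROPOSITION 5.2. Write $f=\langle u,\cdot\rangle$. The $L^2$ distance between $f$ and $g$ is at least the difference of their standard deviations. This proves (a).

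For (b), let $g$ be $t$-Lipschitz with median $b$, and let $D(v)$ be the Hamming distance from $v$ to $\{g\le b\}$. The Efron–Stein inequality gives $\operatorname{Var}D\le r/4$. Since $D=0$ with probability at least $1/2$, it follows that $\mathbb ED\le\sqrt{r/2}$. Now $(g-b)_+^2\le4t^2D$, and the same argument applies to $-g$. Thus $\operatorname{Var}g\le9t^2\sqrt r$, which proves the lower bound.

For the upper bound, put $T=tr^{1/4}$. Obtain $u'$ from $u$ by zeroing the coordinates larger than $T/\sqrt r$ in absolute value. Let $g$ be $\langle u',\cdot\rangle$ clipped to $[-T,T]$. At Hamming distance $k$,

$$|g(v)-g(v')|\le2T\min(1,k/\sqrt r)\le2T\sqrt k\,r^{-1/4}=t|v-v'| .$$

By fourth-moment bounds, zeroing and clipping each cause mean square error at most $3/T^2$. Hence $L_\mu(t)\le4/T$.

For (c), let $\mu$ be the standard Gaussian measure and let $W$ be the quadratic Wasserstein distance between $\nu$ and $\mu$. First suppose that $\lambda\to\infty$, and fix $\epsilon>0$. The ball of radius $2\sqrt r$ can be partitioned into $K\le(1+8t\sqrt r/\epsilon)^r$ cells of diameter at most $\epsilon/t$. Eventually $K/N\le2^{-r}$.

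Couple as much mass of $\nu$ and $\mu$ as possible within cells. The expected remaining mass is at most $\sqrt{K/N}+\mu(|v|>2\sqrt r)\le2e^{-cr}$. Cauchy–Schwarz then gives $\mathbb EW^2\le\epsilon^2/t^2+Cre^{-cr}$. Since $\epsilon$ is arbitrary, $tW\to0$ in probability.

By the Gaussian Poincaré inequality, every $t$-Lipschitz function has standard deviation at most $t$ under $\mu$, and hence at most $t+tW$ under $\nu$. Both $\mathbb E_u\operatorname{Var}_\nu f$ and $\mathbb E_u\|f\|^2_{L^2(\nu)}$ tend to 1 in probability. Therefore $L_\nu(t)\to1$.

Now suppose that $\lambda\to0$, and fix $T>0$. Call a sample point isolated if no other sample point lies within distance $2T/t$ of it. A ball of radius $R$ has Gaussian measure at most $(R\sqrt{e/r})^r$. A given point therefore fails to be isolated with probability at most $(2T\sqrt e\,\lambda)^r\to0$.

On the isolated points, $f$ clipped to $[-T,T]$ is $t$-Lipschitz. Extend it to $\mathbb R^r$ and clip again. Cauchy–Schwarz shows that the other points contribute $o(1)$, so $\mathbb EL_\nu(t)^2\le3/T^2+o(1)$. Since $T$ is arbitrary, the proof is complete. □

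## REFERENCES

[1] A. Abadie, A. Diamond, and J. Hainmueller. 2010. Synthetic control methods for comparative case studies. *J. Amer. Statist. Assoc.* 105, 493–505.

[2] K. J. Arrow. 1951. *Social Choice and Individual Values*. Wiley.

[3] R. Balestriero, J. Pesenti, and Y. LeCun. 2021. Learning in high dimension always amounts to extrapolation. arXiv:2110.09485.

[4] I. Bárány and Z. Füredi. 1988. On the shape of the convex hull of random points. *Probab. Theory Related Fields* 77, 231–240.

[5] R. M. Bell and Y. Koren. 2007. Scalable collaborative filtering with jointly derived neighborhood interpolation weights. In *ICDM*.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. 1989. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 929–965.

[7] O. Bousquet and A. Elisseeff. 2002. Stability and generalization. *J. Mach. Learn. Res.* 2, 499–526.

[8] S. Bubeck and M. Sellke. 2021. A universal law of robustness via isoperimetry. In *NeurIPS*.

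[9] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. 2002. Monotonicity testing over general poset domains. In *STOC*.

[10] J. C. Harsanyi. 1955. Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. *J. Political Economy* 63, 309–321.

[11] G. Kalai. 2002. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Adv. Appl. Math.* 29, 412–426.

[12] R. H. Keshavan, A. Montanari, and S. Oh. 2010. Matrix completion from a few entries. *IEEE Trans. Inform. Theory* 56, 2980–2998.

[13] Y. Koren, R. Bell, and C. Volinsky. 2009. Matrix factorization techniques for recommender systems. *Computer* 42, 8, 30–37.

[14] E. J. McShane. 1934. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 837–842.

[15] E. Mossel. 2012. A quantitative Arrow theorem. *Probab. Theory Related Fields* 154, 49–88.

[16] T. Nguyen and J. Uhlmann. 2023. Tensor completion with provable consistency and fairness guarantees for recommender systems. *ACM Trans. Recomm. Syst.* 1, 3, Article 15. arXiv:2204.01815.

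[17] T. Nguyen and J. Uhlmann. 2023. An admissible shift-consistent method for recommender systems. arXiv:2307.08857.

[18] D. M. Pennock, E. Horvitz, and C. L. Giles. 2000. Social choice theory and recommender systems: Analysis of the axiomatic foundations of collaborative filtering. In *AAAI*.

[19] D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, and A. Madry. 2019. Robustness may be at odds with accuracy. In *ICLR*.
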